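\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\single}{\mathrm{sc}}

\title{Unfairness in Routing Games with Arbitrary Latency Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case loaded, average, and user equilibrium (UE) unfairness of optimal flows in multi-commodity networks for every class of nonnegative, continuous, nondecreasing latency functions. Su et al.\ state that all three equal the steepness of the class, provided that the latencies are differentiable, the edge costs are convex, and the class contains all constants. We remove these three assumptions. Loaded and average unfairness always equal $\Gamma$, the ratio of the largest to the smallest steepness in the class. For UE unfairness, the stated formula is false already for two commodities with affine latencies, and we find the correct value. It is $1$ for classes of monomials of one common degree, and otherwise it is the supremum of the ratio between an edge's marginal cost and its free-flow latency. For a single commodity, we show that even the product of average and UE unfairness is at most $\Gamma$, and that every split of $\Gamma$ into two factors of at least one is approached when edge costs are convex.
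\end{abstract}

\section{Introduction}
A planner who minimizes the total latency in a congested network usually sends some users along slow routes in order to keep other routes fast. The resulting \emph{unfairness} can be measured in several ways. Among users with the same source and destination, \emph{loaded unfairness} compares the slowest user with the fastest, and \emph{average unfairness} compares the average user with the fastest. \emph{User equilibrium (UE) unfairness} compares the slowest user with the latency of selfish routing.

The known tight bounds depend on the \emph{steepness} $\gamma(\cL)$ of the latency class $\cL$, the supremum of the ratio of marginal cost to latency. Su, Alanqary, Ferguson, Wu, Bayen, and Sastry \cite[Theorem 1]{su}, who introduced average unfairness, state that the worst case of each of the three measures is $\gamma(\cL)$. They assume that every $\ell\in\cL$ is differentiable, that $x\ell(x)$ is convex, and that $\cL$ contains all constant functions. The formula does not hold without some assumption: the class $\{x^4\}$ has steepness $5$, but its optimal flows are perfectly fair.

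In this work, we find the three worst-case values for every class of nonnegative, continuous, nondecreasing latency functions. The difficulty lies in the lower bounds. Without convexity, a flow that balances marginal costs need not be optimal, even locally. Without differentiability, marginal costs need not exist. We show that the largest steepness is always approached at loads where the edge cost is supported from below by a strictly convex parabola, and that the smallest is approached at loads where it is supported by an almost straight one. A pair of such loads underlies our constructions.

Our contributions are the following.
\begin{enumerate}
\item For every class, the worst-case loaded and average unfairness over multi-commodity instances both equal $\Gamma(\cL)=\gamma^+(\cL)/\gamma^-(\cL)$, the ratio of the upper to the lower steepness (Theorem~\ref{thm:main}). Three commodities suffice to approach this value.
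\item For every class, we determine the worst-case UE unfairness over multi-commodity instances (Theorem~\ref{thm:main}). It depends on a different parameter and is infinite for affine latencies. This corrects the UE part of \cite[Theorem 1]{su}, which is valid for one commodity but fails for two (Example~\ref{ex:ue}).
\item For one commodity and every class, we bound the product of average and UE unfairness by $\Gamma(\cL)$. For convex edge costs, we show that the whole tradeoff between the two measures is tight (Theorem~\ref{thm:single}). This is stronger than the separate bounds even under the assumptions of \cite{su}.
\end{enumerate}

\subsection{Related Work}
\textbf{Unfairness of optimal flows.}
Loaded and UE unfairness are among the measures of Jahn et al.\ \cite{jahn}. Roughgarden \cite{unfair} proved the steepness bound for UE unfairness with one commodity. Correa, Schulz, and Stier-Moses \cite{css} proved it for loaded unfairness, and Su et al.\ \cite{su} for average unfairness. Our upper bound $\Gamma(\cL)$ refines the marginal cost argument of these papers. Example~\ref{ex:ue} contradicts the multi-commodity extension asserted in \cite[Remark 6]{su}; it does not affect Roughgarden's theorem. Correa et al.\ also found a gap between one and many commodities in a different comparison: with several sources, the maximum latency of a Nash flow can be arbitrarily far from the best possible. The design of flows that give up some efficiency for fairness is studied in \cite{jahn,basu,jalota,su}.

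\textbf{General latency classes.}
Roughgarden \cite{indep} determined the price of anarchy under weak hypotheses on the latency class. We borrow from that work the use of long paths to imitate latency functions that the class lacks. That Nash flows are optimal for monomials of a common degree goes back to Dafermos and Sparrow \cite{ds}. To find smooth supporting functions we minimize a perturbed function, a standard device of nonsmooth analysis (see \cite{bp}).

\section{Preliminaries}
We use the model of \cite{su}, and its notation where possible.

\subsection{The Model}
An \emph{instance} $(G,r,\ell)$ consists of a finite directed graph $G=(V,E)$, source-destination pairs $(s_i,t_i)$ with rates $r_i>0$, called \emph{commodities}, and a latency function $\ell_e$ for each edge. A \emph{latency function} is always a nonnegative, continuous, nondecreasing function on $[0,\infty)$. Let $\cP_i$ be the set of simple $s_i$-$t_i$ paths, which we assume is nonempty. A \emph{feasible flow} assigns values $f_P\ge0$ with $\sum_{P\in\cP_i}f_P=r_i$ for each $i$. A path $P$ is \emph{used} if $f_P>0$. The \emph{load} of an edge is $f_e=\sum_{P\ni e}f_P$, and the latency of a path is $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$.

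The \emph{edge cost} of a latency function $\ell$ is $c(x)=x\ell(x)$. Subscripts carry over, so $c_e$ is the edge cost of $\ell_e$. We call $\ell$ \emph{standard} if $c$ is convex. Since $\ell$ is nondecreasing,
\begin{equation}\label{eq:mono}
c(y)-c(x)\ge (y-x)\,\ell(y)\qquad(0\le x\le y).
\end{equation}
The cost of a flow is $C(f)=\sum_e c_e(f_e)$, and that of commodity $i$ is $C_i(f)=\sum_{P\in\cP_i}f_P\ell_P(f)$.

A \emph{class} $\cL$ is any set of latency functions, and $\cG(\cL)$ is the set of instances with all latency functions in $\cL$. We assume no closure properties. We only exclude the trivial case in which no member of $\cL$ takes a positive value. A \emph{chain} is a directed path whose internal vertices are incident to no other edges.

\subsection{Nash and Optimal Flows}
A feasible flow is \emph{optimal} if it minimizes $C$. Optimal flows exist by compactness. A feasible flow is a \emph{Nash flow} if every used path has minimum latency among the paths of its commodity. We need the following classical facts \cite{bmw,rt}. The Nash flows are exactly the feasible minimizers of $\sum_e\int_0^{f_e}\ell_e(x)\,dx$, and they all induce the same edge latencies. Hence commodity $i$ has a well-defined Nash latency $L^{NE}_i$.

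\subsection{Unfairness}
We set $0/0=1$, and $a/0=\infty$ for $a>0$.

\begin{definition}[Unfairness measures]
For a feasible flow $f$, let $\ell_i^{\max}(f)$ and $\ell_i^{\min}(f)$ be the largest and smallest latency of a used path in $\cP_i$. The \emph{loaded}, \emph{average}, and \emph{UE unfairness} of $f$ are
\[
U^L(f)=\max_i\frac{\ell_i^{\max}(f)}{\ell_i^{\min}(f)},\qquad
U^A(f)=\max_i\frac{C_i(f)}{r_i\,\ell_i^{\min}(f)},\qquad
U^{UE}(f)=\max_i\frac{\ell_i^{\max}(f)}{L_i^{NE}}.
\]
\end{definition}
For $X\in\{L,A,UE\}$, let $U^X(\cL)$ be the supremum of $U^X(f^\star)$ over all instances in $\cG(\cL)$ and all their optimal flows $f^\star$. Let $U^X_{\single}(\cL)$ be the same supremum over single-commodity instances. Every feasible flow satisfies $1\le U^A(f)\le U^L(f)$.

\section{Unfairness Bounds}
\subsection{Exact Values}
We first define steepness in a way that needs no derivatives.

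\begin{definition}[Upper and lower steepness]
For $\ell\in\cL$ and $0<x<y$ with $\ell(y)>0$, let
\[
\gamma_\ell(x,y)=\frac{\log\bigl(c(y)/c(x)\bigr)}{\log(y/x)}\in[1,\infty].
\]
Let $\gamma^+(\cL)$ and $\gamma^-(\cL)$ be the supremum and infimum of these numbers, and let $\Gamma(\cL)=\gamma^+(\cL)/\gamma^-(\cL)$.
\end{definition}

The lower steepness $\gamma^-(\cL)$ is always finite. If some $\ell\in\cL$ has $\ell(0)>0$, then letting $x\to0$ gives $\gamma^-(\cL)=1$. For differentiable latencies, the mean value theorem in logarithmic coordinates shows that $\gamma^+(\cL)$ and $\gamma^-(\cL)$ are the supremum and infimum of $c'(x)/\ell(x)$ over $\ell\in\cL$ and $x>0$ with $\ell(x)>0$. In that case $\gamma^+(\cL)$ is the steepness $\gamma(\cL)$ of \cite{unfair,su}.

\begin{definition}[Free-flow steepness]
The \emph{free-flow steepness} of $\cL$ is
\[
\sigma(\cL)=\sup_{\ell\in\cL}\ \sup_{0\le x<y}\ \frac{c(y)-c(x)}{(y-x)\,\ell(0)}.
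\]
\end{definition}

For differentiable latencies, $\sigma(\cL)$ is the supremum of $c'(x)/\ell(0)$. For a standard latency function, the supremum of the chord slopes of $c$ is $\ell(\infty):=\lim_{x\to\infty}\ell(x)$. So $\sigma(\cL)=\sup_{\ell\in\cL}\ell(\infty)/\ell(0)$ for classes of standard functions. We omit the argument $\cL$ when it is clear.

\begin{theorem}\label{thm:main}
For every class $\cL$ of latency functions,
\[
U^L(\cL)=U^A(\cL)=\Gamma(\cL),
\qquad
U^{UE}(\cL)=\begin{cases}1&\text{if }\Gamma(\cL)=1,\\ \sigma(\cL)&\text{if }\Gamma(\cL)>1.\end{cases}
\]
Moreover, $\Gamma(\cL)=1$ if and only if there is a real $d\ge0$ such that every member of $\cL$ is a multiple of $x^d$.
\end{theorem}
\begin{proof}
Suppose that $\gamma^+=\gamma^-=d+1$. Then every nonzero $\ell\in\cL$ is positive on $(0,\infty)$ and $c(x)/x^{d+1}$ is constant, so $\ell$ is a multiple of $x^d$. The converse is immediate. For such a class, $C(f)=(d+1)\sum_e\int_0^{f_e}\ell_e(x)\,dx$. Optimal flows are therefore Nash flows, and all three measures equal $1$.

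If $\Gamma>1$, the upper bounds are Lemma~\ref{lem:upper}, and the lower bounds are Lemmas~\ref{lem:lbA} and~\ref{lem:lbUE}.
\end{proof}

\begin{remark}
Under the assumptions of \cite{su} we have $\gamma^-=1$ and $\gamma^+=\gamma$, so Theorem~\ref{thm:main} contains the equalities $U^L(\cL)=U^A(\cL)=\gamma(\cL)$. Also, the proofs of Lemmas~\ref{lem:lbA} and~\ref{lem:lbUE} apply to every optimal flow of the instances they construct. Theorem~\ref{thm:main} thus remains true if the planner selects the fairest optimal flow.
\end{remark}

\begin{lemma}\label{lem:upper}
Every class satisfies $U^A(\cL)\le U^L(\cL)\le\Gamma(\cL)$ and $U^{UE}(\cL)\le\sigma(\cL)$.
\end{lemma}
\begin{proof}
Let $f$ be optimal, and let $P\in\cP_i$ be used.

For the first bound we may assume $\gamma^+<\infty$. Each $\ell\in\cL$ is then identically zero or positive on $(0,\infty)$, and for $0<z<x$,
\[
c(x+z)\le c(x)(1+z/x)^{\gamma^+},\qquad c(x-z)\le c(x)(1-z/x)^{\gamma^-}.
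\]
Let $Q\in\cP_i$ be another used path. Moving a small amount $z>0$ from $P$ to $Q$ cannot lower the cost, so
\[
0\le\sum_{e\in Q\setminus P}c_e(f_e)\bigl[(1+z/f_e)^{\gamma^+}-1\bigr]
+\sum_{e\in P\setminus Q}c_e(f_e)\bigl[(1-z/f_e)^{\gamma^-}-1\bigr].
\]
Dividing by $z$ and letting $z\to0$ gives $\gamma^-\sum_{e\in P\setminus Q}\ell_e(f_e)\le\gamma^+\sum_{e\in Q\setminus P}\ell_e(f_e)$. Adding the common edges gives $\ell_P(f)\le\Gamma\,\ell_Q(f)$.

For the second bound we may assume $\sigma<\infty$. Then $c_e$ is Lipschitz with constant $\sigma\ell_e(0)$, and in particular $\ell_e(x)\le\sigma\ell_e(0)$ for all $x$. Let $Q\in\cP_i$ be used by some Nash flow. In $f$, move the amount $f_P$ from $P$ to $Q$. By optimality and \eqref{eq:mono},
\[
\sum_{e\in P\setminus Q}\ell_e(f_e)\le\sigma\sum_{e\in Q\setminus P}\ell_e(0).
\]
Adding the common edges gives $\ell_P(f)\le\sigma\sum_{e\in Q}\ell_e(0)\le\sigma L_i^{NE}$.
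\end{proof}

\subsection{Lower Bound for Loaded and Average Unfairness}\label{sec:lbA}
The next two lemmas take the place of convexity and differentiability. In both, the number $p$ plays the role of the marginal cost at the load $x$.

\begin{lemma}\label{lem:steep}
Let $1<g<\gamma^+$. There are $\ell\in\cL$, $x>0$, $p>g\,\ell(x)$, and $\kappa>0$ such that
\[
c(x+z)\ge c(x)+p\,(z+\kappa z^2)\qquad\text{for all $z$ near $0$.}
\]
\end{lemma}
\begin{proof}
Choose $\ell$ and $0<y_0<y_1$ with $\gamma_\ell(y_0,y_1)>g$. Then there is $A>0$ with $c(y_0)/y_0^g<A<c(y_1)/y_1^g$. The function $c(y)-Ay^g$ is zero at $0$, negative at $y_0$, and positive at $y_1$. It therefore attains a negative minimum over $[0,y_1]$ at an interior point $x$. For $z$ near $0$,
\[
c(x+z)-c(x)\ge A\bigl((x+z)^g-x^g\bigr).
\]
Set $p=gAx^{g-1}$. Since $c(x)<Ax^g$, we have $p>g\,\ell(x)$. By Taylor's theorem, $\kappa=(g-1)/(4x)$ works.
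\end{proof}

\begin{lemma}\label{lem:flat}
Let $g>\gamma^-$ and $\epsilon>0$. There are $\ell\in\cL$, $x>0$, and $p$ with $0<\ell(x)\le p<g\,\ell(x)$ such that
\[
c(x+z)\ge c(x)+p\,(z-\epsilon z^2)\qquad\text{for all $z$ near $0$.}
\]
\end{lemma}
\begin{proof}
Choose $\ell$ and $0<y_0<y_1$ with $\gamma_\ell(y_0,y_1)<g$. Then $\ell(y_0)>0$, and $\phi(y)=c(y)/y^g$ satisfies $\phi(y_1)<\phi(y_0)$. For small $\eta>0$, the function $\phi(y)+\eta y$ is smaller at $y_1$ than at $y_0$, and it tends to infinity with $y$. So it attains its minimum over $[y_0,\infty)$ at some $x>y_0$, which depends on $\eta$. For $y$ near $x$,
\[
c(y)\ge\psi(y):=y^g\bigl(\phi(x)-\eta(y-x)\bigr),
\]
with equality at $y=x$. Set $p=\psi'(x)$. Since $g>1$,
\[
p=g\,\ell(x)-\eta x^g<g\,\ell(x),\qquad
\psi''(x)=g(g-1)x^{g-2}\phi(x)-2g\eta x^{g-1}\ge-2g\eta x^{g-1}.
\]
By \eqref{eq:mono}, $\psi(x)-\psi(x-z)\ge c(x)-c(x-z)\ge z\,\ell(x)$ for small $z>0$. Hence $p\ge\ell(x)\ge\ell(y_0)>0$, and so $\eta x^g\le(g-1)\ell(x)$. It follows that
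\[
\frac{\eta x^{g-1}}{p}
\le\Bigl(\frac{\eta}{\ell(x)}\Bigr)^{1/g}\Bigl(\frac{\eta x^g}{\ell(x)}\Bigr)^{1-1/g}
\le\Bigl(\frac{\eta}{\ell(y_0)}\Bigr)^{1/g}(g-1)^{1-1/g}.
\]
The right side does not involve $x$ and tends to $0$ with $\eta$. For small $\eta$ we thus have $\psi''(x)>-2\epsilon p$, and Taylor's theorem for $\psi$ gives the claim.
\end{proof}

All remaining constructions use the following data. Suppose that $\Gamma>1$, and fix any
\[
\gamma^-<g_1<g_2<\gamma^+.
\]
Apply Lemma~\ref{lem:steep} with $g=g_2$ to obtain $(\ell_2,x_2,p_2,\kappa)$. Then apply Lemma~\ref{lem:flat} with $g=g_1$ and $\epsilon=\kappa/2$ to obtain $(\ell_1,x_1,p_1)$. There is $\tau\in(0,\min\{x_1,x_2\})$ such that, for $|z|\le\tau$,
\begin{equation}\label{eq:support}
c_1(x_1-z)\ge c_1(x_1)-p_1\bigl(z+\tfrac{\kappa}{2}z^2\bigr),\qquad
c_2(x_2+z)\ge c_2(x_2)+p_2\bigl(z+\kappa z^2\bigr).
\end{equation}
The numbers $u_j=\ell_j(x_j)/p_j$ satisfy
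\begin{equation}\label{eq:u}
0\le u_2<1/g_2<1/g_1<u_1.
\end{equation}

\begin{lemma}\label{lem:lbA}
If $\Gamma(\cL)>1$, then $U^A(\cL)\ge\Gamma(\cL)$. Instances with three commodities and a common destination suffice.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$, and let $N$ be a large integer. For $j=1,2$, let $P_j$ be an $s$-$t$ path formed by an edge $(s,v_j)$ and a chain of $\lceil N/p_j\rceil$ edges from $v_j$ to $t$. All edges of $P_j$ have latency $\ell_j$, and the two paths share only $s$ and $t$. The commodities are $(s,t)$ with rate $(1+\theta)\tau$, $(v_1,t)$ with rate $x_1-\tau$, and $(v_2,t)$ with rate $x_2-\theta\tau$.

Only the first commodity has a choice of path. Write $f_{P_1}=\tau-z$ and $f_{P_2}=\theta\tau+z$ with $z\in[-\theta\tau,\tau]$. The two chains then have loads $x_1-z$ and $x_2+z$. As $N\to\infty$, the scaled cost $C(f)/N$ converges uniformly in $z$ to
\[
F(z)=\frac{c_1(x_1-z)}{p_1}+\frac{c_2(x_2+z)}{p_2}.
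\]
By \eqref{eq:support}, $F(z)\ge F(0)+\kappa z^2/2$. Hence $z\to0$ along any sequence of optimal flows $f^\star$. Both paths are therefore used for large $N$, and $\ell_{P_j}(f^\star)/N\to u_j$. By \eqref{eq:u},
\[
U^A(f^\star)\ge\frac{f^\star_{P_1}\,\ell_{P_1}(f^\star)}{(1+\theta)\tau\,\ell_{P_2}(f^\star)}
\xrightarrow[N\to\infty]{}\frac{u_1}{(1+\theta)u_2}>\frac{g_2}{(1+\theta)g_1}.
\]
Finally, let $\theta\to0$, $g_1\to\gamma^-$, and $g_2\to\gamma^+$.
\end{proof}

\subsection{Lower Bound for UE Unfairness}
We begin with an example. An optimal flow may divert one commodity onto an edge that another commodity has to itself at equilibrium.

\begin{example}\label{ex:ue}
Take edges $(s,t)$, $(s,v)$, and $(v,t)$ with latencies $x$, $1$, and $x$. Commodity $(s,t)$ has rate $1$, and commodity $(v,t)$ has rate $\delta<1/2$. In the Nash flow, the first commodity uses only the direct edge, so the second has latency $\delta$. Sending $z$ units through $v$ gives total cost $(1-z)^2+z+(z+\delta)^2$, which is minimized at $z=(1-2\delta)/4$. Hence
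\[
U^{UE}(f^\star)\ge\frac{1+2\delta}{4\delta}.
\]
This is $3$ for $\delta=1/10$ and is unbounded as $\delta\to0$. The affine functions with nonnegative coefficients satisfy the assumptions of \cite[Theorem 1]{su} and have steepness $2$.
\end{example}

The next lemma produces such a diversion, of any prescribed size, from any class with $\Gamma>1$.

\begin{lemma}\label{lem:switch}
Let $\Gamma(\cL)>1$ and $0<\eta<w$. Consider an instance in $\cG(\cL)$ with vertices $v\ne t$ joined by a unique $v$-$t$ path $T$. One can add vertices, edges with latencies in $\cL$, and commodities so that the following hold.
\begin{enumerate}
\item The old commodities gain no paths.
\item In every Nash flow, the new commodities use no old edge.
\item In every optimal flow, the new commodities send a total amount in $[w-\eta,w]$ along $T$ and use no other old edge.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $u_2<u_1$, there are integers $n_1,n_2\ge2$ with $\ell_2(x_2)/\ell_1(x_1)<n_1/n_2<p_2/p_1$. Choose an integer $J$ so large that $\delta=w/J$ satisfies $\delta\le\tau$ and
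\begin{equation}\label{eq:switch}
n_2\,\ell_2(x_2+\delta)<n_1\,\ell_1(x_1-\delta),\qquad
\mu:=n_2p_2-n_1p_1(1+\kappa\delta/2)>0.
\end{equation}
Let $N$ be a positive integer. For each $j=1,\dots,J$, add
\begin{itemize}
\item a vertex $o_j$ and a commodity $(o_j,t)$ with rate $\delta$;
\item a chain $A_j$ from $o_j$ to $v$ with $Nn_1$ edges of latency $\ell_1$;
\item a chain $B_j$ from $o_j$ to $t$ with $Nn_2$ edges of latency $\ell_2$.
\end{itemize}
For each new edge, also add a commodity from its tail to its head. Its rate is $x_1-\delta$ for an edge of $A_j$ and $x_2$ for an edge of $B_j$. Every new edge has an endpoint inside its chain, so the edge itself is the only path of this commodity.

No edge leads from an old vertex to a new one. This proves the first claim. It also shows that $(o_j,t)$ has exactly two paths, namely $B_j$ and the concatenation $A_jT$. If it sends $z_j\in[0,\delta]$ along $B_j$, then $B_j$ has load $x_2+z_j$ and $A_j$ has load $x_1-z_j$. By \eqref{eq:switch}, $B_j$ is always strictly faster than $A_jT$, which proves the second claim.

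Now take an optimal flow, and move the amount $z_j$ from $B_j$ to $A_jT$ for every $j$. By \eqref{eq:support}, the cost of the new edges falls by at least $N\mu\sum_jz_j$. The cost of the old edges rises by at most $M=\sum_{e\in T}c_e(w+\sum_ir_i)$, where the inner sum runs over the old commodities. Thus $\sum_jz_j\le M/(N\mu)$. Since $M$ and $\mu$ do not depend on $N$, this is at most $\eta$ for large $N$. The new commodities send $w-\sum_jz_j$ along $T$, which proves the third claim.
\end{proof}

\begin{lemma}\label{lem:lbUE}
If $\Gamma(\cL)>1$, then $U^{UE}(\cL)\ge\sigma(\cL)$.
\end{lemma}
\begin{proof}
It suffices to treat each $\ell\in\cL$ that is not identically zero.

Suppose first that $\ell(0)=0$. Choose $\eta$ with $\ell(\eta)>0$. Start from a single edge $(v,t)$ with latency $\ell$ and a commodity $(v,t)$ with rate $\delta$, and apply Lemma~\ref{lem:switch} with $w=2\eta$. The old commodity has latency $\ell(\delta)$ at equilibrium and at least $\ell(\eta)$ in every optimal flow. Letting $\delta\to0$ gives $U^{UE}(\cL)=\infty$.

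Suppose now that $\ell(0)>0$. Let $b>0$ be smaller than the slope of some chord of $c$. We must show that $U^{UE}(\cL)\ge b/\ell(0)$. By continuity, we may assume that both endpoints of the chord are positive. Dividing it into equal parts gives arbitrarily small $\delta>0$, each with some $w>0$ such that $c(w+\delta)-c(w)>b\delta$. Fix such $\delta$ and $w$, and choose $\eta\in(0,w)$ so that
\begin{equation}\label{eq:chord}
c(w'+\delta)-c(w')>b\delta\qquad\text{for all }w'\in[w-\eta,w].
\end{equation}
Let $n$ be a large integer and $m=\lfloor nb/\ell(\delta)\rfloor$. Take an edge $(s,v)$, a chain $T$ of $n$ edges from $v$ to $t$, and a chain $R$ of $m$ edges from $s$ to $t$, all with latency $\ell$. Add a commodity $(s,t)$ with rate $\delta$, and apply Lemma~\ref{lem:switch}.

The Nash latency of $(s,t)$ is at most $(n+1)\ell(\delta)$. We claim that every optimal flow uses $R$. Otherwise, move the whole commodity $(s,t)$ to $R$. By \eqref{eq:chord}, this saves more than $nb\delta$ on $T$, while it costs $m\delta\ell(\delta)\le nb\delta$ on $R$, a contradiction. Since $R$ has latency at least $m\ell(0)$,
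\[
U^{UE}(\cL)\ge\lim_{n\to\infty}\frac{m\,\ell(0)}{(n+1)\,\ell(\delta)}=\frac{b\,\ell(0)}{\ell(\delta)^2}.
\]
The right side tends to $b/\ell(0)$ as $\delta\to0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For polynomials, only the extreme degrees matter.

\begin{corollary}
Let $\cL$ be any class of polynomials of bounded degree with nonnegative coefficients. Let $m$ and $n$ be the smallest and largest degree of a monomial occurring in a member of $\cL$. Then $U^L(\cL)=U^A(\cL)=(n+1)/(m+1)$. Moreover, $U^{UE}(\cL)$ is $1$ if $m=n$ and is infinite otherwise.
\end{corollary}
\begin{proof}
For $\ell(x)=\sum_ja_jx^j$, the ratio $c'(x)/\ell(x)$ is the average of the numbers $j+1$ with weights $a_jx^j$. Letting $x\to0$ and $x\to\infty$ gives $\gamma^-=m+1$ and $\gamma^+=n+1$. If $m<n$, some member of $\cL$ is unbounded, so $\sigma=\infty$.
\end{proof}

Lemma~\ref{lem:switch} uses many commodities. Under the assumptions of \cite{su}, and even without differentiability, two are enough.

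\begin{proposition}\label{prop:two}
Let $\cL$ consist of standard functions and contain all constants. Then
\[
U^{UE}(\cL)=\sup_{\ell\in\cL}\frac{\ell(\infty)}{\ell(0)},
\]
and instances with two commodities and a common destination approach this value.
\end{proposition}
\begin{proof}
If $\Gamma=1$, all members of $\cL$ are constant and the claim is trivial. Otherwise Theorem~\ref{thm:main} gives the value. Fix a nonzero $\ell\in\cL$, a number $w>0$ with $\ell(w)>0$, and $\epsilon>0$. Choose $\delta>0$ and $b$ with $\ell_2(x_2+\delta)<b<p_2$, and an integer $J>w/\delta$. Join $s$ to $t$ by $J$ chains, each with $N$ edges of latency $\ell_2$. Add an edge $(s,v)$ with constant latency $Nb$ and an edge $(v,t)$ with latency $\ell$. The commodities are $(s,t)$ with rate $J(x_2+\delta)$ and $(v,t)$ with rate $\epsilon$.

In every feasible flow, some chain has load at most $x_2+\delta$ and hence latency below $Nb$. So Nash flows avoid $(s,v)$, and the second commodity has Nash latency $\ell(\epsilon)$.

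In an optimal flow, let $Z$ be the sum of the amounts by which the chain loads exceed $x_2$. By \eqref{eq:support} and convexity, $p_2$ is a subgradient of $c_2$ at $x_2$. Moving the excess to the path through $v$ therefore saves at least $N(p_2-b)Z$ outside $(v,t)$. The added cost on $(v,t)$ is bounded independently of $N$, so $Z\to0$ as $N\to\infty$. For large $N$, the load of $(v,t)$ is thus at least $J\delta-Z\ge w$, and the UE unfairness is at least $\ell(w)/\ell(\epsilon)$. Let $w\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{Comparisons for a Single Commodity}
Su et al.\ show that $U^{UE}\le U^L$ for single-commodity optimal flows \cite[Proposition 2]{su}. They also give examples in which one of $U^A$ and $U^{UE}$ approaches the steepness while the other approaches $1$ \cite[Proposition 3]{su}. These examples are the two ends of an exact tradeoff.

\begin{theorem}\label{thm:single}
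Let $\cL$ be a class of latency functions.
\begin{enumerate}
\item Every optimal flow $f^\star$ of a single-commodity instance in $\cG(\cL)$ satisfies
\[
U^A(f^\star)\,U^{UE}(f^\star)\le U^L(f^\star)\le\Gamma(\cL).
\]
\item Suppose that all members of $\cL$ are standard. For all $a,b\ge1$ with $ab<\Gamma(\cL)$, some single-commodity instance in $\cG(\cL)$ has an optimal flow $f^\star$ with $U^A(f^\star)>a$ and $U^{UE}(f^\star)>b$. In particular,
\[
U^L_{\single}(\cL)=U^A_{\single}(\cL)=U^{UE}_{\single}(\cL)=\Gamma(\cL).
\]
\item Suppose that some $\ell_0\in\cL$ has $\ell_0(0)>0$. Then $U^L_{\single}(\cL)=U^{UE}_{\single}(\cL)=\Gamma(\cL)=\gamma^+(\cL)$, whether or not the members of $\cL$ are standard.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} We drop the commodity index. Optimality gives $C(f^\star)\le rL^{NE}$. If $\ell^{\min}(f^\star)>0$, the definitions give
\[
U^A(f^\star)\,U^{UE}(f^\star)=\frac{C(f^\star)}{rL^{NE}}\;U^L(f^\star)\le U^L(f^\star).
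\]
If $\ell^{\min}(f^\star)=0<\ell^{\max}(f^\star)$, then $U^L(f^\star)=\infty$. If $\ell^{\max}(f^\star)=0$, then $U^A(f^\star)=U^L(f^\star)=1\ge U^{UE}(f^\star)$. The bound $U^L(f^\star)\le\Gamma$ is Lemma~\ref{lem:upper}.

Since $1\le U^A\le U^L$, all three single-commodity values are at most $\Gamma$, and $U^{UE}_{\single}(\cL)\le U^L_{\single}(\cL)$. If $\Gamma=1$, they all equal $1$ by the proof of Theorem~\ref{thm:main}. We may therefore assume $\Gamma>1$ and use the data of Section~\ref{sec:lbA}.

\emph{Part 2.} Choose $g_1$ and $g_2$ with $g_2/g_1>ab$. By convexity, \eqref{eq:support} implies
\begin{equation}\label{eq:subgrad}
c_j(y)\ge c_j(x_j)+p_j(y-x_j)\qquad(y\ge0,\ j=1,2),
\end{equation}
with strict inequality when $j=2$ and $y\ne x_2$. We may also assume that $x_1/x_2$ is rational. To see this, decrease $x_1$ slightly and replace $p_1$ by a subgradient at the new point. This does not increase $p_1$, and $p_1$ stays positive by \eqref{eq:mono}. So \eqref{eq:u} and \eqref{eq:subgrad} still hold, and we use nothing else below.

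By \eqref{eq:u}, there is $\bar u$ with $au_2<\bar u<u_1/b$. Write $\bar u=\lambda_1u_1+\lambda_2u_2$ with $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1$. Take large integers $K_1,K_2$ with $K_1x_1=K_2x_2=:D$, and set $r=D+x_1+x_2$.

The network consists of two stages in series. Stage $i\in\{1,2\}$ is a parallel connection of $K_i+1$ chains of type $i$ and one chain of the other type. A chain of type $j$ in stage $i$ has $\lceil N\lambda_i/p_j\rceil$ edges of latency $\ell_j$. Putting load $x_j$ on every chain of type $j$ routes exactly $r$ units through each stage. Call these the \emph{nominal} loads.

By convexity, some optimal flow $f^\star$ is symmetric, in the sense that chains of the same type in the same stage have equal loads. We choose $f^\star$ so that the path through two chains with loads $y$ and $y'$ carries $yy'/r$. As $N\to\infty$, the cost of stage $i$ divided by $N$ converges uniformly to the sum of $\lambda_ic_j(y)/p_j$ over its chains, where $j$ is the type of the chain and $y$ its load. The differences $y-x_j$ sum to zero in each stage. So by \eqref{eq:subgrad}, the nominal loads minimize this limit, and every minimizer puts load $x_2$ on each chain of type $2$. They are thus its only symmetric minimizer, and by compactness the loads of $f^\star$ converge to them.

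For large $N$, the path through two chains of type $j$ is therefore used, and its latency divided by $N$ tends to $u_j$. Moreover,
\[
\lim_{N\to\infty}\frac{C(f^\star)}{rN}=\sum_{i=1}^2\lambda_i\,\frac{(r-x_{3-i})\,u_i+x_{3-i}\,u_{3-i}}{r}.
\]
In a Nash flow, some chain of type $i$ in stage $i$ has load at most $r/(K_i+1)$, so
\[
\limsup_{N\to\infty}\frac{L^{NE}}{N}\le\sum_{i=1}^2\frac{\lambda_i}{p_i}\,\ell_i\Bigl(\frac{r}{K_i+1}\Bigr).
\]
Both right sides tend to $\bar u$ as $D\to\infty$. Since $\bar u>au_2$ and $u_1>b\bar u$, taking first $D$ and then $N$ large gives $U^A(f^\star)>a$ and $U^{UE}(f^\star)>b$.

\emph{Part 3.} Here $\gamma^-=1$. Let $0<\delta\le\tau$, let $n$ be large, and set $m=\lceil np_2/\ell_0(\delta)\rceil-1$. Route $x_2+\delta$ units over two parallel chains: $Q$ has $n$ edges of latency $\ell_2$, and $P$ has $m$ edges of latency $\ell_0$. If $P$ is unused, moving $\delta$ units to it saves at least $np_2\delta$ by \eqref{eq:support} and costs $m\delta\ell_0(\delta)<np_2\delta$. So every optimal flow uses $P$. Since $L^{NE}\le n\,\ell_2(x_2+\delta)$,
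\[
U^{UE}_{\single}(\cL)\ge\frac{m\,\ell_0(0)}{n\,\ell_2(x_2+\delta)}.
\]
As $n\to\infty$ and then $\delta\to0$, the right side tends to $1/u_2>g_2$. Let $g_2\to\gamma^+$.
\end{proof}

Part 3 does not extend to average unfairness. In particular, Lemma~\ref{lem:lbA} needs more than one commodity in general.

\begin{example}\label{ex:gap}
Let $\epsilon>0$, let $d$ be a positive integer, and let $\cL$ consist of the constants and the smooth function $\ell(x)=1+\epsilon x^d/(1+x^d)$. Evaluating $c'(x)/\ell(x)$ at $x=1$ gives $\Gamma(\cL)\ge1+\epsilon d/(4+2\epsilon)$. Thus $U^A(\cL)$, $U^L_{\single}(\cL)$, and $U^{UE}_{\single}(\cL)$ all tend to infinity with $d$.

With one commodity, however, the planner could send all traffic along any used path $Q$. This gives
\[
C(f^\star)\le r\sum_{e\in Q}\ell_e(r)\le(1+\epsilon)\,r\,\ell_Q(f^\star).
\]
Hence $U^A_{\single}(\cL)\le1+\epsilon$ for every $d$.
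\end{example}

\section{Conclusion and Future Work}
We determined the worst-case unfairness of multi-commodity optimal flows under three measures for every latency class. Loaded and average unfairness depend on how widely the steepness varies within the class. UE unfairness, outside the case of monomials of a common degree, depends on how far marginal costs can rise above free-flow latencies. With one commodity and standard latencies, the three worst cases agree, and average and UE unfairness obey a tight product bound.

Two single-commodity questions remain open for classes that are not standard. The first is the value of $U^A_{\single}(\cL)$, which can be far below $\Gamma(\cL)$ by Example~\ref{ex:gap}. The second is the value of $U^L_{\single}(\cL)$ and $U^{UE}_{\single}(\cL)$ when every member of $\cL$ vanishes at zero.

\end{document}
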